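# Minimax limits of kernel-based learning under switching sampling distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates in kernel regression depend on a smoothness index $r$, measured through the kernel operator of the sampling distribution. When that distribution is fixed, a larger $r$ always gives a faster optimal rate. When it may change freely, the available guarantee stops at $r=1$, with uniform error $t^{-1/6}$ after $t$ samples. We show that this ceiling binds every estimator, even if the inputs are independent and the target has arbitrarily large index $r$ under each distribution used. More generally, we find the minimax rate, up to logarithms, when the distribution is held for $m$ steps at a time. For $r\ge1$, in the worst case over kernels, it is
$$\max\big\{t^{-(2r-1)/(4r+2)},\ t^{-1/6}m^{-2(r-1)/3}\big\}.$$
Recovering the stationary rate for $r>1$ thus takes a polynomially long dwell time. We also find the rates for the RKHS and prediction norms, and for every polynomial bound on the effective dimension.

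## 1 Introduction

An agent moves in a compact set $X$ and collects measurements
$$y_i=\mu(x_i)+\nu_i,\qquad i=1,\dots,t, \tag{1}$$
of a function $\mu$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. If the inputs share one unknown density $p$, the regularity of $\mu$ is usually expressed by a bound on $\|L_p^{-r}\mu\|_p$, where $L_p$ is the kernel operator [2]. Optimal rates are then known for every $r>1/2$ [3, 4]. Ridge regression eventually stops benefiting from a larger $r$ [5], but other spectral methods do not [4].

Extensions to convergent sequences of distributions appear in [6, 7]. Giaretta, Bisiacco and Pillonetto [1] let the density move freely in a set $\mathcal P$. They assume smoothness of order $1/2<r\le1$ on the convex hull $co\,\mathcal P$. With the best tuning, their bound on the uniform error of ridge regression has order $t^{-(2r-1)/(4r+2)}$, hence at best $t^{-1/6}$.

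For $r\le1$, their hypothesis is equivalent to smoothness under each member of $\mathcal P$ separately (Lemma 2.2). We ask what this condition gives when $r>1$. Each density, used alone, would then permit a faster rate. We prove that switching among them can remove the whole gain, whatever the estimator. We also determine how the gain returns as the switching slows down.

Other nearby results concern different questions. The lower bounds of [8, 9] rely on feedback from the outputs to the inputs, and ours use none. Covariate shift [10] concerns a mismatch between training and test distributions, whereas our bounds hold for the prediction error under the average training density. Our data can also be read as $t/m$ local data sets of size $m$. Distributed spectral methods exploit high smoothness when these sets share one distribution [11]. Heterogeneous sets are studied in [12] for targets in the RKHS. To our knowledge, the dependence of the minimax rate on $m$ has not been determined before.

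Section 2 sets up the problem. Section 3 states and proves the main result. Section 4 gives an explicit example with two smooth densities, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Kernel operators and regularized least squares

Let $K$ be the kernel of $\mathcal H$ and $K_x=K(x,\cdot)$. We view $L_p=\int K_x\otimes K_x\,p(x)\,dx$ as an operator on $\mathcal H$, so that $\langle f,L_pf\rangle_{\mathcal H}=\int f^2p=:\|f\|_p^2$. The effective dimension of a positive operator $L$ is
$$\mathcal N(L,s)=\operatorname{tr}L(L+sI)^{-1},\qquad s>0.$$
It is monotone and subadditive in $L$. Our upper bound uses ridge regression centred at a preliminary estimate $\bar f$:
$$\hat\mu=\arg\min_{f\in\mathcal H}\ \frac1t\sum_{i=1}^t(y_i-f(x_i))^2+\gamma\|f-\bar f\|_{\mathcal H}^2. \tag{2}$$

### 2.2 Assumptions

**Kernel.** The kernel is continuous and $K(x,x)\le1$. Hence $\|f\|_\infty\le\|f\|_{\mathcal H}$ and $\operatorname{tr}L_p\le1$. The kernels in our lower bounds also have expansions in uniformly bounded functions with summable weights, as required in [1].

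**Smoothness.** We impose regularity under each available density.

**Assumption 2.1.** For some $r>1/2$ and every $p\in\mathcal P$, one has $\mu=L_p^{r-1/2}g_p$ with $\|g_p\|_{\mathcal H}\le1$. Equivalently, $\|L_p^{-r}\mu\|_p\le1$.

**Lemma 2.2.** If $r\le1$, Assumption 2.1 extends from $\mathcal P$ to $co\,\mathcal P$.

*Proof.* By Douglas's factorization lemma, the condition at $p$ is equivalent to $\mu\otimes\mu\preceq L_p^{2r-1}$. The map $p\mapsto L_p$ is affine. By Löwner's theorem, $L\mapsto L^{2r-1}$ is operator concave for $0<2r-1\le1$. So the inequality passes to mixtures. ∎

**Capacity.** The next condition holds automatically for $\beta=1$, which is the setting of [1].

**Assumption 2.3.** For some $0<\beta\le1$, one has $\mathcal N(L_p,s)\le s^{-\beta}$ for all $s>0$ and $p\in co\,\mathcal P$.

**Data generation.** The speed of switching is described by a dwell time $m$.

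**Assumption 2.4.** The $t=nm$ instants form $n$ consecutive blocks of length $m$. The inputs are independent. Those in block $j$ have a density $p_j\in\mathcal P$ that is positive almost everywhere. The errors $\nu_i$ are independent standard Gaussians, independent of the inputs.

Independent inputs satisfy the covariance condition of [1]. An *instance* is a tuple $(\mu,p_1,\dots,p_n)$ satisfying these three assumptions, and $\bar p=n^{-1}\sum_jp_j$. An estimator may use the data and $K,r,\beta,m$. As in [1, 4], it is not given the densities.

### 2.3 A testing bound

We use a standard form of Assouad's argument [13]. Write $\mathrm{Ham}$ for Hamming distance.

**Lemma 2.5.** For $\omega\in\{\pm1\}^N$, let $\mu_\omega$ be a function and $\mathbb P_\omega$ a law for the data. Suppose that $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/8$ when $\mathrm{Ham}(\omega,\omega')=1$. Suppose also that, for some seminorm, $\|\mu_\omega-\mu_{\omega'}\|\ge2\varrho$ when $\mathrm{Ham}(\omega,\omega')\ge N/4$. Then every estimator has $\mathbb P_\omega(\|\hat\mu-\mu_\omega\|\ge\varrho)\ge1/4$ for some $\omega$.

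*Proof.* Draw $\omega$ uniformly and let $\mu_{\hat\omega}$ be nearest to $\hat\mu$. Each sign of $\hat\omega$ is wrong with probability at least $(1-1/8)/2=7/16$. Hence $\mathrm{Ham}(\hat\omega,\omega)\ge N/4$ with probability at least $(7/16-1/4)/(3/4)=1/4$. On that event, $2\|\hat\mu-\mu_\omega\|\ge\|\mu_{\hat\omega}-\mu_\omega\|\ge2\varrho$. ∎

## 3 The main result

Let $m_*=t^{1/(2r+\beta)}$. We call the case $r>1$, $m<m_*$ the *fast regime*. Define
$$\gamma=\begin{cases}(m^{2r-2}/t)^{1/(2+\beta)}&\text{in the fast regime},\\ 1/m_*&\text{otherwise},\end{cases}\qquad
\rho_2=(t\gamma^{\beta})^{-1/2},\qquad \rho_\infty=(t\gamma^{1+\beta})^{-1/2}. \tag{3}$$
One always has $1/t\le\gamma\le1/m_*$. Explicitly, the rates are:

| | $\rho_\infty$ | $\rho_2$ |
|---|---|---|
| fast regime | $t^{-\frac1{4+2\beta}}\,m^{-\frac{(r-1)(1+\beta)}{2+\beta}}$ | $t^{-\frac1{2+\beta}}\,m^{-\frac{(r-1)\beta}{2+\beta}}$ |
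| otherwise | $t^{-\frac{2r-1}{4r+2\beta}}$ | $t^{-\frac r{2r+\beta}}$ |

**Proposition 3.1.** Fix $r>1/2$ and $0<\beta\le1$. There are constants $C,t_0$, depending only on $r,\beta$, with the following properties.

(i) For every kernel as in Section 2.2, there is an estimator of the form (2) such that, on every instance and for every $u>0$,
$$\|\hat\mu-\mu\|_\infty\le\|\hat\mu-\mu\|_{\mathcal H}\le Cu\rho_\infty,\qquad\|\hat\mu-\mu\|_{\bar p}\le Cu\rho_2$$
with probability at least $1-u^{-2}-4\rho_\infty^2$.

(ii) There is a kernel on $[0,1]$, independent of $r,\beta,m,t$, such that the following holds whenever $t=nm\ge t_0$. For every estimator, each of the events
$$\|\hat\mu-\mu\|_\infty\ge\frac{\rho_\infty}{(\log t)^C},\qquad\|\hat\mu-\mu\|_{\bar p}\ge\frac{\rho_2}{(\log t)^C}$$
has probability at least $1/5$ on some instance.

The second row of the table contains the stationary rates of [3, 4]. The first row is the new phenomenon. In particular:

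- For $r\le1$ and $\beta=1$, the exponent of [1] is minimax in the uniform norm.
- For bounded or polylogarithmic $m$, every $r>1$ gives the same exponents as $r=1$.
- For $r>1$, the stationary rate is attainable if and only if $m\ge m_*$, up to logarithmic factors.

For example, take $r=2$ and $\beta=1$. The uniform rate is $t^{-1/6}$ at $m=1$, and it reaches the stationary value $t^{-3/10}$ at $m=t^{1/5}$.

### 3.1 Proof of the upper bound

In each block, start from $f_0=0$ and make one pass of stochastic gradient descent:
$$f_i=f_{i-1}+\eta\,(y_i-f_{i-1}(x_i))K_{x_i},\qquad i=1,\dots,m.$$
Let $\bar f$ be the average of the $n$ final iterates. This averaging scheme is that of [14], and the variance calculation below is of the type used in [15].

Take $\eta=\min(1,m_*/m)$ if $r>1$, and $\eta=0$ if $r\le1$. Put $\ell=\eta m$, so that $\ell\le1/\gamma$. By (3),
$$\gamma\ell^{1-r}=\rho_2\quad(r>1),\qquad\gamma^r=\rho_2\quad(r\le1). \tag{4}$$
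Write $G=L_{\bar p}+\gamma I$ and $\mu-\bar f=b+\zeta$, where $b=\mu-\mathbb E\bar f$. Unmarked norms in this subsection are those of $\mathcal H$.

**Bias of $\bar f$.** By independence, $b=n^{-1}\sum_j(I-\eta L_{p_j})^m\mu$. Set
$$B=\sup_{0\le s\le1}(1-\eta s)^m s^{r-1/2}(s+\gamma)^{-1/2}.$$
For $f\in\mathcal H$, Assumption 2.1 and Jensen's inequality give
$$|\langle b,f\rangle|\le\frac Bn\sum_j\langle f,(L_{p_j}+\gamma I)f\rangle^{1/2}\le B\langle f,Gf\rangle^{1/2}.$$
If $r>1$, then $B\le\sup_se^{-\ell s}s^{r-1}\le C\ell^{1-r}$. If $r\le1$, then $B\le\gamma^{r-1}$. In both cases (4) yields
$$\gamma\|G^{-1/2}b\|\le C\rho_2. \tag{5}$$

**Variance of $\bar f$.** We may assume $\eta>0$. In a block with operator $L$, the errors $e_i=f_i-\mu$ satisfy
$$e_i=(I-\eta K_{x_i}\otimes K_{x_i})e_{i-1}+\eta\nu_iK_{x_i}.$$
We have $\|e_0\|\le1$ and $\mathbb E(I-\eta K_{x_i}\otimes K_{x_i})^2\preceq I-\eta L$. By induction,
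$$\mathbb E\,e_i\otimes e_i\preceq I-\eta L+\eta^2L\preceq I\qquad(i\ge1).$$
In particular, $\mathbb E\,e_i(x)^2\le1$ for every fixed $x$ and $i\ge0$.

Now write $e_i=(I-\eta L)e_{i-1}+\eta\chi_i$, where $\chi_i$ is $(\nu_i-e_{i-1}(x_i))K_{x_i}$ minus its conditional mean given the past. The $\chi_i$ are martingale differences with $\mathbb E\,\chi_i\otimes\chi_i\preceq2L$. For $0\le s\le1$,
$$\eta s\sum_{i=0}^{m-1}(1-\eta s)^{2i}\le\min(1,\ell s)\le\frac{2s}{s+1/\ell}.$$
Therefore $\mathbb E\|e_m-\mathbb Ee_m\|^2\le4\eta\,\mathcal N(L,1/\ell)\le4\eta\ell^\beta$. Averaging over independent blocks gives
$$\mathbb E\|\zeta\|^2\le4\ell^{1+\beta}/t\le4\rho_\infty^2. \tag{6}$$

**The ridge step.** Let $\hat G=t^{-1}\sum_iK_{x_i}\otimes K_{x_i}+\gamma I$ and $z=t^{-1}\sum_i\nu_iK_{x_i}$. The normal equation of (2) is
$$\hat G(\hat\mu-\mu)=z-\gamma b-\gamma\zeta.$$
Put $W=\|G^{-1/2}(z-\gamma b-\gamma\zeta)\|$. We have $\mathbb E\|G^{-1/2}z\|^2=\mathcal N(L_{\bar p},\gamma)/t\le\rho_2^2$. Together with (5), (6) and $\sqrt\gamma\rho_\infty=\rho_2$, this gives $\mathbb EW^2\le C\rho_2^2$. Moreover,
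$$\mathbb E\|G^{-1/2}\hat GG^{-1/2}-I\|_{\rm HS}^2\le\frac1{t^2}\sum_i\mathbb E\|G^{-1/2}K_{x_i}\|^4\le\frac{\mathcal N(L_{\bar p},\gamma)}{\gamma t}\le\rho_\infty^2.$$
So $G^{-1/2}\hat GG^{-1/2}\succeq I/2$ with probability at least $1-4\rho_\infty^2$. On that event,
$$\|\hat\mu-\mu\|_{\bar p}^2+\gamma\|\hat\mu-\mu\|^2=\|G^{1/2}(\hat\mu-\mu)\|^2\le4W^2.$$
Markov's inequality for $W^2$ proves (i). ∎

### 3.2 Proof of the lower bound

Each density will carry many *chains* of feature vectors. The vectors of a complete chain sum to a multiple of $\mu$. This places $\mu$ in an invariant subspace with large eigenvalues, so $\mu$ is smooth. The other chains have some vectors erased. We arrange the erasures so that a few vectors of a chain reveal nothing about $\mu$, and a block is too short to show more than a few.

Below, $|\cdot|$ is the Euclidean norm and $[k]=\{1,\dots,k\}$.

#### Step 1: chains that hide their sum

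The alternating weights on perfect squares in the next proof come from the dual polynomials for OR of Buhrman, Szegedy and Špalek [16]. The use of dual polynomials to build locally indistinguishable laws is developed in [17].

**Lemma 3.2.** Let $d\ge4$ be an integer and $k=d^2$. For each $\delta\in\mathbb R^N$ with $|\delta|\le1/(4k^2)$, there is a law $P_\delta$ for a set $S\subseteq[k]$ and vectors $\xi_i\in[-3,3]^N$, $i\in S$, such that:

(a) $\sum_i\xi_i=\delta$ when $S=[k]$;

(b) $P_\delta(S=[k])\ge2/k$;

(c) for each $U\subseteq[k]$ with $|U|<d$, the law of $(S\cap U,(\xi_i)_{i\in S\cap U})$ does not depend on $\delta$.

*Proof.* Let $g_0=g_k=0$. Let $g_1,\dots,g_{k-1}\in\mathbb R^N$ have independent entries with density $\cos^2(\pi x/2)$ on $[-1,1]$, and call their joint density $F$. For any shift $b$,
$$\mathrm{TV}(F,F(\cdot-b))\le\|\sqrt F-\sqrt{F(\cdot-b)}\|_2\le\|b\cdot\nabla\sqrt F\|_2=\tfrac\pi2|b|. \tag{7}$$

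Let $Q$ be the law of the increments $\xi_i=g_i-g_{i-1}$, $i\in[k]$. Let $Q^{(i)}$ be the law obtained by adding $\delta$ to the $i$th increment. All the $Q^{(i)}$ live on the set where $\sum_j\xi_j=\delta$ and all entries lie in $[-3,3]$. In partial-sum coordinates, $Q^{(k)}$ has density $F$, and $Q^{(i)}$ is its translate by a vector of length at most $\sqrt k|\delta|$.

Let $\Lambda$ be the measure whose density is the minimum of these $k$ densities. By (7), its mass is at least $1-\frac\pi2k^{3/2}|\delta|\ge1/2$. Denote marginals by subscripts. If $S\ne[k]$, choose $i\notin S$ to obtain
$$\Lambda_S\le Q^{(i)}_S=Q_S. \tag{8}$$

Next, draw $J\in\{-d,\dots,d\}$ with $\Pr(J=j)=4^{-d}\binom{2d}{d+j}$. Erase a uniformly chosen set of $J^2$ elements from $[k]$, and let $w(S)$ be the probability that $S$ remains.

For $V\subseteq U$, the probability that $S\cap U=V$ given $J=j$ is
$$\frac{(j^2)_{|U\setminus V|}\,(k-j^2)_{|V|}}{(k)_{|U|}},$$
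in falling-factorial notation. If $|U|<d$, this is a polynomial in $j$ of degree less than $2d$, so its difference of order $2d$ vanishes. Since $(-1)^{j^2}=(-1)^j$, we obtain
$$\sum_{S:\,S\cap U=V}(-1)^{k-|S|}w(S)=0. \tag{9}$$

Define
$$P_\delta(S,\cdot)=\frac{w(S)}{1-w([k])}\Big(\mathbf 1_{\{S\ne[k]\}}Q_S+(-1)^{k-|S|}\Lambda_S\Big).$$
This is nonnegative by (8). It has total mass one by (9) with $U=\emptyset$.

On $S=[k]$ it is a multiple of $\Lambda$, which gives (a). Its mass there is at least $\frac12\,4^{-d}\binom{2d}d\ge1/(4\sqrt d)\ge2/k$, which gives (b). Finally, only $\Lambda$ depends on $\delta$, and (9) cancels its contribution to the marginals in (c). ∎

#### Step 2: the kernel

For $N=2,4,8,\dots$, set
$$\Delta_N=2^{-N},\qquad Z_N=(\Delta_N\mathbb Z\cap[-1,1])^{2N},\qquad\lambda_N=\frac1{4N(\log_2N)^2}.$$
Divide $[1/N,2/N]$ into equal intervals $I_z$, one for each $z\in Z_N$. Let $\phi_N:[0,1]\to[-1,1]^{2N}$ equal $z$ on the middle half of $I_z$ and go linearly to zero at its endpoints. Let it vanish outside $[1/N,2/N]$. Define
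$$K(x,x')=\sum_N\lambda_N\,\phi_N(x)^\top\phi_N(x').$$
Since $\sum_N2N\lambda_N<1$, this kernel has all the properties listed in Section 2.2.

The coordinates of each $\phi_N$ are linearly independent, and different $\phi_N$ are nonzero on disjoint sets. So the coordinates of the $\sqrt{\lambda_N}\phi_N$ form an orthonormal basis of $\mathcal H$. We use it to identify the $N$th summand $\mathcal H_N$ with $\mathbb R^{2N}$. Every $L_p$ leaves every $\mathcal H_N$ invariant.

Let $p^\circ$ be the density that is constant on each $[1/N,2/N]$, with mass there proportional to $2^{-N}$. By symmetry of $Z_N$, the operator $L_{p^\circ}$ is scalar on each $\mathcal H_N$. Also, $\operatorname{tr}L_{p^\circ}^\beta<\infty$ for every $\beta>0$.

Fix $N$ and write $\lambda,\Delta$ for $\lambda_N,\Delta_N$. Given $a\in[-3/4,3/4]^{2N}$, we round it at random to $z\in Z_N$ by the classical triangular dither. Write $a_j=z_j^0+\Delta u_j$ with $z_j^0\in\Delta\mathbb Z$ and $|u_j|\le1/2$. Independently for each $j$, move $z_j^0$ by $-\Delta$, $0$ or $\Delta$, with probabilities
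$$\tfrac12(\tfrac12-u_j)^2,\qquad\tfrac34-u_j^2,\qquad\tfrac12(\tfrac12+u_j)^2.$$
The result has mean $a_j$ and variance $\Delta^2/4$. Let $\pi_a$ be the density of a uniform point in the middle half of the resulting interval $I_z$. Then $L_{\pi_a}$ vanishes on the other summands, and
$$L_{\pi_a}=\lambda\big(aa^\top+\tfrac14\Delta^2I\big)\quad\text{on }\mathcal H_N. \tag{10}$$

#### Step 3: the densities and their capacity

From now on $t$ is large. We write $x\approx y$ if $x/y$ lies between $(\log t)^{-C}$ and $(\log t)^C$ for some $C=C(r,\beta)$. All estimates are uniform in $m$.

Let $m_0=m$ in the fast regime and $m_0=1/\gamma$ otherwise, so that $m_0\gamma\le1$. Set
$$d=\lceil\log t\rceil,\quad k=d^2,\quad M=k^2\lceil m_0^\beta\rceil,\quad q=k^{-4/\beta}m_0^{\beta-1},\quad h=\tfrac12(m_0\gamma)^{(1-\beta)/2}.$$
Let $N$ be the least power of two that is at least $k^3\lceil\gamma^{-\beta}\rceil$, and put $\tau=\lambda qh^2$. Then
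$$Mk\le N\le4k^3\gamma^{-\beta},\qquad\lambda\approx1/N\approx\gamma^\beta,\qquad\tau\approx\gamma.$$
Since $N\ge m_*^\beta$, the mesh $\Delta$ decays faster than any power of $t$.

Choose mutually orthogonal vectors $e$ and $e_{c,i}$ in $\{\pm1\}^N$, for $c\in[M]$ and $1\le i<k$, from the rows of a Hadamard matrix. Put $e_{c,0}=0$ and $e_{c,k}=e/\sqrt M$. Given sets $S_c\subseteq[k]$ and vectors $\xi_{c,i}\in[-3,3]^N$, let $A$ be the matrix with columns
$$a_{c,i}=\begin{cases}\frac14\,(e_{c,i}-e_{c,i-1},\ h\xi_{c,i})&i\in S_c,\\0&i\notin S_c.\end{cases}$$
Let $\pi_*$ be the average of $\pi_a$ over $a\in\{\pm h\}^{2N}$. Define
$$p_A=\Delta p^\circ+q\pi_*+\frac q{Mk}\sum_{c,i}\pi_{a_{c,i}}+(1-\Delta-2q)\pi_0. \tag{11}$$
This is a density, positive almost everywhere. By (10),
$$L_{p_A}=\kappa I+\frac{\lambda q}{Mk}AA^\top\quad\text{on }\mathcal H_N,\qquad\text{with }\kappa\ge\tau. \tag{12}$$
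Each of its last $N$ diagonal entries is at most
$$\lambda(\Delta+2qh^2+\Delta^2/4)\le3\tau. \tag{13}$$

To check Assumption 2.3, split each column as $a=a'+a''$ according to the two halves of $\mathbb R^{2N}$, and use $aa^\top\preceq2a'a'^\top+2a''a''^\top$. Every mixture $p$ of densities (11) then satisfies
$$L_p\preceq\Delta L_{p^\circ}+B_1+B_2.$$
Here $B_1$ collects the terms $a'a'^\top$. Its range lies in the span of the chosen Hadamard rows, so its rank is at most $Mk$. Its trace is at most $q$. The remainder $B_2$ has rank at most $2N$ and trace at most $8N\tau\le2qh^2$.

A positive operator with rank at most $R$ and trace at most $T$ has effective dimension at most $\min(R,T/s)\le R^{1-\beta}T^\beta s^{-\beta}$. Substituting the parameters gives
$$s^\beta\mathcal N(L_p,s)\le\Delta^\beta\operatorname{tr}L_{p^\circ}^\beta+\frac2k+\frac8k\le1.$$

#### Step 4: the targets and their smoothness

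For $\omega\in\{\pm1\}^N$ we construct $\mu_\omega\in\mathcal H_N$. Its first $N$ coordinates will not depend on $\omega$, and its last $N$ coordinates will be $\varepsilon\omega$. We show that Assumption 2.1 holds for all $\varepsilon\le\varepsilon_0$, where
$$\varepsilon_0^2\approx1/(t\gamma). \tag{14}$$

*Outside the fast regime*, take $A=0$ in every block and $\mu_\omega=(0,\varepsilon\omega)$. By (12), we may take $\varepsilon_0^2=\tau^{2r-1}/N\approx\gamma^{2r-1+\beta}=1/(t\gamma)$.

*In the fast regime*, let $\delta_\omega=\omega/(4k^2\sqrt N)$. Independently for each block and each $c\in[M]$, draw the chain $(S_c,(\xi_{c,i})_i)$ from $P_{\delta_\omega}$. Use the resulting density $p_A$ in that block.

Call a chain complete if $S_c=[k]$. By Lemma 3.2(a), the columns of a complete chain sum to
$$v_\omega=\tfrac14\big(e/\sqrt M,\ h\delta_\omega\big),\qquad|v_\omega|^2\le N/M.$$
Set $\mu_\omega=(16k^2\sqrt N\varepsilon/h)\,v_\omega$.

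The number $M'$ of complete chains in a block is binomial, with mean at least $2M/k\ge2k$. By Chernoff's bound, the event
$$\mathcal G=\{M'\ge M/k\text{ in every block}\}$$
has probability at least $1-te^{-k/4}=1-o(1)$. We claim that, on $\mathcal G$,
$$\text{every nonzero eigenvalue of }AA^\top\text{ is at least }N/(160k^3). \tag{15}$$

To prove this, take $z$ in the range of $A$. Write $z=A\alpha$, with $\alpha_{c,i}=0$ at erased positions. All complete chains have the same sum. We may therefore add a constant to the coefficients of each complete chain without changing $z$, provided these constants sum to zero. Do this so that $\alpha_{c,k}$ has a common value $\bar\alpha$ on the complete chains.

Put
$$D_c^2=\sum_{i<k}(\alpha_{c,i}-\alpha_{c,i+1})^2,\qquad\mathcal E=\sum_cD_c^2+\frac1M\Big(\sum_c\alpha_{c,k}\Big)^2.$$
By orthogonality, the first half of $z$ has squared length $N\mathcal E/16$. Hence $\mathcal E\le16|z|^2/N$.

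Two coefficients of chain $c$ differ by at most $\sqrt kD_c$, and every incomplete chain has a zero coefficient. Consequently,
$$M'|\bar\alpha|\le\Big|\sum_c\alpha_{c,k}\Big|+\sqrt k\sum_cD_c\le2\sqrt{kM\mathcal E},$$
and
$$|\alpha|^2\le2kM'\bar\alpha^2+2k^2\sum_cD_c^2\le\Big(\frac{8k^2M}{M'}+2k^2\Big)\mathcal E\le\frac{160k^3}N|z|^2.$$
Every $z$ in the range thus has a preimage satisfying this bound, which proves (15).

By (12) and (15), the range of $A$ is invariant under $L_{p_A}$, with eigenvalues at least
$$\kappa_1=\frac{\lambda qN}{160Mk^4}\approx\frac1m.$$
This range contains $\mu_\omega$. So, on $\mathcal G$, Assumption 2.1 holds as soon as $|\mu_\omega|^2\le\kappa_1^{2r-1}$. We may therefore take
$$\varepsilon_0^2=\frac{\kappa_1^{2r-1}Mh^2}{256k^4N^2}\approx m^{2-2r}\gamma^{1+\beta}=\frac1{t\gamma},$$
where the last equality is (3). This proves (14).

#### Step 5: the data do not identify the target

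Choose
$$\varepsilon^2=\min\Big\{\varepsilon_0^2,\frac1{300\,t\tau}\Big\}\approx\frac1{t\gamma}.$$
Let $\mathbb P_\omega$ be the law of the data, averaged over the random chains without conditioning on $\mathcal G$.

We first compare the laws of the inputs. Outside the fast regime they coincide. In the fast regime, generate each input by first selecting a component of the mixture (11). These selections are independent of the chains, and their law does not depend on $\omega$.

An input selects chain $c$ with probability $q/M\le1/m$. So the probability that some chain is selected at least $d$ times within its block is at most
$$nM\binom md\Big(\frac qM\Big)^d\le\frac{2k^2t}{d!}=o(1).$$
For any other outcome of the selections, the inputs depend on fewer than $d$ positions of each chain. By Lemma 3.2(c) and independence of the chains, their conditional law does not depend on $\omega$. Any two input laws are therefore within $o(1)$ in total variation.

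Now let $\mathrm{Ham}(\omega,\omega')=1$. Keep the input law of $\omega$ and change the regression function from $\mu_\omega$ to $\mu_{\omega'}$. By (13), the Kullback–Leibler divergence between the two data laws is
$$\frac12\sum_i\mathbb E\,(\mu_\omega-\mu_{\omega'})^2(x_i)\le6t\tau\varepsilon^2\le\frac1{50}.$$
Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/10+o(1)\le1/8$.

Finally, let $\mathrm{Ham}(\omega,\omega')\ge N/4$. Since $\phi_N$ takes every value in $\{\pm1\}^{2N}$,
$$\|\mu_\omega-\mu_{\omega'}\|_\infty\ge\tfrac12\varepsilon\sqrt\lambda\,N\approx\rho_\infty.$$
Since $qL_{\pi_*}\succeq\tau I$ on $\mathcal H_N$,
$$\sqrt q\,\|\mu_\omega-\mu_{\omega'}\|_{\pi_*}\ge\varepsilon\sqrt{\tau N}\approx\rho_2.$$

Apply Lemma 2.5 to each of these two seminorms, and note that $\|\cdot\|_{\bar p}\ge\sqrt q\|\cdot\|_{\pi_*}$ by (11). Outside the fast regime this proves (ii). In the fast regime, the error event and $\mathcal G$ occur together with probability at least $1/4-o(1)\ge1/5$ for some $\omega$. Hence some fixed realization of the chains in $\mathcal G$ has error probability at least $1/5$. By Steps 3 and 4, that realization is an instance with $\mathcal P=\{p_1,\dots,p_n\}$. ∎

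## 4 An example with two densities

The densities (11) are highly concentrated. For $m=1$ this is unnecessary, and for $\beta<1$ the logarithmic losses can also be removed.

**Proposition 4.1.** Let $r>1$, $0<\beta<1$ and $m=1$. There are a periodic translation-invariant kernel on $[0,1]$ and a constant $c>0$ with the following property. For all large $t$ and every estimator, each of the events
$$\|\hat\mu-\mu\|_{\mathcal H}\ge c\,t^{-1/(4+2\beta)},\qquad\|\hat\mu-\mu\|_{\bar p}\ge c\,t^{-1/(2+\beta)}$$
has probability at least $1/4$ on some instance in which $\mathcal P$ consists of two trigonometric polynomials with values in $[1/2,3/2]$.

These bounds match Proposition 3.1(i) up to constants.

*Proof.* **The kernel.** Set $\lambda_j=\kappa2^{-l/\beta}$ for $2^l\le j<2^{l+1}$ and $l\ge1$. Define
$$K(x,x')=2\sum_{j\ge2}\lambda_j\cos\big(2\pi5^j(x-x')\big),\qquad c_j(x)=\sqrt2\cos(2\pi5^jx).$$
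If $p\le3/2$, then
$$\mathcal N(L_p,s)\le2\sum_j\min\{1,3\lambda_j/(2s)\}\le C_\beta(\kappa/s)^\beta.$$
Fix $\kappa$ so small that Assumption 2.3 holds for all such $p$ and $K(x,x)\le1$.

**The densities.** Let $N\ge4$ be a power of two. Write $\lambda=\lambda_2=\lambda_3$ and $\tau=\lambda_N\le\lambda/2$. For signs $\omega_j$, $N\le j<2N$, put
$$u_\omega=\frac1{\sqrt N}\sum_j\omega_jc_j,\qquad U_\omega=\operatorname{Im}\prod_j\Big(1+\frac{\mathrm i\,\omega_jc_j}{\sqrt N}\Big).$$
This complex Riesz product is a classical device of Salem and Zygmund. It satisfies $|U_\omega|\le(1+2/N)^{N/2}<2.72$. With $\alpha=1/12$, the functions
$$p_\pm=1\pm\alpha\,c_3(c_2+U_\omega)$$
therefore take values in $[1/2,3/2]$.

An integer has at most one base-5 expansion with digits in $\{-2,\dots,2\}$. It follows that $p_\pm$ integrate to one. The frequencies of $c_3(U_\omega-u_\omega)$ have at least four nonzero digits, while those of $c_ic_j$ have at most two. So $U_\omega$ may be replaced by $u_\omega$ in computing $\int c_ic_jp_\pm$. Sines and cosines do not interact, because $p_\pm$ are even.

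Hence the span of the $\mathcal H$-orthonormal functions $\sqrt\lambda c_2,\sqrt\lambda c_3,\sqrt\tau u_\omega$ is invariant under $L_{p_\pm}$, which acts on it as
$$\begin{pmatrix}\lambda&\pm\alpha\lambda&0\\ \pm\alpha\lambda&\lambda&\pm\alpha\sqrt{\lambda\tau}\\0&\pm\alpha\sqrt{\lambda\tau}&\tau\end{pmatrix}.$$

**The target.** These two matrices are conjugate by $\operatorname{diag}(1,-1,1)$. Their least eigenvalue $\sigma$ lies in $[0,\tau]$. By interlacing, the other two are at least $(1-\alpha)\lambda$. Solving the first two rows shows that the eigenvectors for $\sigma$ are $(w,\pm w',1)$, where
$$w=\frac{\alpha^2\lambda\sqrt{\lambda\tau}}{(\lambda-\sigma)^2-\alpha^2\lambda^2}\asymp\sqrt\tau,\qquad w\le1.$$
The vector $(1,0,-w)$ is orthogonal to both. Thus
$$\mu_\omega=\theta\big(\sqrt\lambda\,c_2-w\sqrt\tau\,u_\omega\big),\qquad\theta=\tfrac12(\lambda/2)^{r-1/2},$$
is, for each of $p_+$ and $p_-$, a combination of two eigenfunctions with eigenvalues above $\lambda/2$. It satisfies Assumption 2.1.

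**Testing.** At each instant, choose $p_+$ or $p_-$ by a fair coin. Averaged over the coins, the inputs are independent and uniform for every $\omega$.

The coefficients of $\mu_\omega$ on $c_N,\dots,c_{2N-1}$ have modulus $\varepsilon=\theta w\sqrt{\tau/N}\asymp N^{-1/\beta-1/2}$. Neighbouring sign vectors give divergence $2t\varepsilon^2$. Choose $N\asymp t^{\beta/(2+\beta)}$ large enough that this is at most $1/50$. Then $\tau\asymp t^{-1/(2+\beta)}$.

At Hamming distance at least $N/4$, the targets differ by at least $\varepsilon\sqrt N\asymp\tau$ in $L^2[0,1]$, and by at least $\varepsilon\sqrt{N/\tau}\asymp\sqrt\tau$ in $\mathcal H$. Apply Pinsker's inequality and Lemma 2.5, use $\bar p\ge1/2$, and fix a worst sequence of coins. ∎

The example also shows that Lemma 2.2 fails for every $r>1$, even if a constant factor is allowed. At the uniform density $p=(p_++p_-)/2$,
$$\|L_p^{-r}\mu_\omega\|_p\ge\theta w\tau^{1/2-r}\asymp\tau^{1-r}\longrightarrow\infty.$$

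## 5 Conclusions

The value $r=1$ at which the analysis of [1] stops is a threshold for all estimators. Up to it, smoothness survives mixing and switching costs nothing. Beyond it, smoothness under the individual densities is useful only to the extent that the agent keeps each density for several steps. Up to logarithms, the stationary rate requires a dwell time of $t^{1/(2r+\beta)}$, and Proposition 3.1 gives the loss for every shorter one.

The lower bounds concern unknown densities and worst-case kernels. They do not apply if smoothness of order $r>1$ is assumed on the whole convex hull, which Section 4 shows to be a strictly stronger hypothesis. We leave open the exact logarithmic factors, and the rate for $m\ge2$ when all densities are within a constant factor of one another.

## References

[1] A. Giaretta, M. Bisiacco, G. Pillonetto. Kernel-based function learning in dynamic and non stationary environments. arXiv:2310.02767, 2023.

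[2] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26, 2007.

[3] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[4] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18, 2018.

[5] Y. Li, H. Zhang, Q. Lin. On the saturation effect of kernel ridge regression. arXiv:2405.09362.

[6] S. Smale, D.-X. Zhou. Online learning with Markov sampling. *Anal. Appl.* 7, 2009.

[7] T. Hu, D.-X. Zhou. Online learning with samples drawn from non-identical distributions. *J. Mach. Learn. Res.* 10, 2009.

[8] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[9] H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

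[10] C. Ma, R. Pathak, M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.

[11] Z.-C. Guo, S.-B. Lin, D.-X. Zhou. Learning theory of distributed spectral algorithms. *Inverse Problems* 33, 2017.

[12] L. Su, J. Xu, P. Yang. A non-parametric view of FedAvg and FedProx: beyond stationary points. arXiv:2106.15216.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] M. Zinkevich, M. Weimer, L. Li, A. Smola. Parallelized stochastic gradient descent. *NIPS*, 2010.

[15] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44, 2016.

[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[17] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
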